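# Sharp error rates for adaptive LASSO selection in Cox's model with normal covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Zhang & Lu (2007) proved that the adaptive LASSO (ALASSO) selects the correct proportional hazards model with probability tending to one. We determine how fast this can happen. We assume a fixed number of normal covariates, at least two important and one unimportant, together with independent censoring and a generic condition on the coefficients. Their simulation design meets these assumptions.

The probability that the correct model appears nowhere on the ALASSO path lies between $\exp(-Cn^{2/3})$ and $\exp(-cn^{2/3})$. Hence no tuning rule makes the error exponentially small. For the LASSO under the irrepresentable condition the power is $1/2$, whereas the best subset path has exponentially small error. We also find the order of the log error probability for deterministic tuning sequences with $(\log n)/n\ll\lambda_n\ll1$; it has two phase transitions. Finally, a cut-off in the weights attains any subexponential rate while preserving convexity and equivalence with the oracle estimator.

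*Some key words:* Adaptive LASSO; Large deviation; Lower bound; Partial likelihood; Proportional hazards model; Selection consistency.

## 1 Introduction

In the model of Cox (1972), a subject with covariates $z\in\mathbb R^d$ has hazard
$$h(t\mid z)=h_0(t)\exp(\beta_0'z),\tag{1}$$
where $h_0$ is unknown. To recover the support of $\beta_0$, Tibshirani (1997) added an $L_1$ penalty to the negative log partial likelihood, and Fan & Li (2002) used the nonconvex SCAD penalty.

The ALASSO of Zhang & Lu (2007), like that of Zou (2006) for linear models, divides the $L_1$ penalty on each coefficient by the size of its unpenalized estimate. Zhang & Lu showed that it is selection consistent when $n\lambda_n\to\infty$ and $n^{1/2}\lambda_n$ has a finite limit. They interpreted the method as an asymptotic form of best subset selection. We ask how far their consistency statement can be strengthened, with any choice of tuning.

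For linear regression with light-tailed errors, exponential accuracy is familiar. Under an irrepresentable condition (Zhao & Yu 2006) and sufficient signal, Wainwright (2009) bounded the selection error of the LASSO by a multiple of $\exp(-cn\lambda^2)$. Pötscher & Schneider (2009) computed the selection probabilities of the ALASSO for orthogonal normal regression.

For model (1), Bradic, Fan & Jiang (2011) used large deviation inequalities for the score to prove strong oracle properties. Huang et al. (2013) gave exponential bounds for bounded covariates. These are upper bounds on error probabilities, and we know of no matching lower bounds for the penalized partial likelihood.

We show that the linear picture fails in model (1), even for normal covariates. Under the conditions of Section 2, the best attainable log error probability of the ALASSO has order exactly $-n^{2/3}$. If the weights are raised to a power $\gamma>0$, the order is $-n^{(1+\gamma)/(2+\gamma)}$. The lower bound holds for all values of the tuning parameter simultaneously. It therefore covers cross validation, information criteria, and rules that know $\beta_0$.

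The errors are produced by a bounded number of subjects. The sensitivity of the partial likelihood to high-risk survivors is well known (Reid & Crépeau 1985). So is the principle that one large summand can determine a tail probability (Nagaev 1969). The additional mechanism here is that the shrinkage bias itself magnifies the influence of these subjects, so that a larger penalty does not overcome them.

## 2 Selection Errors of the Penalized Partial Likelihood

Let $(z_i,T_i,C_i)$, $i=1,\dots,n$, be independent copies of the covariates, failure time and censoring time. We observe $z_i$, $\tilde T_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. Let $i_k$ label the $k$th observed failure and let $R_k$ be its risk set. Put
$$p_{ik}(b)=\frac{I(i\in R_k)e^{b'z_i}}{\sum_{r\in R_k}e^{b'z_r}},\qquad m_i(b)=\sum_kp_{ik}(b),\qquad M_i(b)=\delta_i-m_i(b).$$
Thus $m_i(b)$ is the fitted cumulative hazard of subject $i$. The log partial likelihood and its gradient are
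$$l_n(b)=\sum_k\log p_{i_kk}(b),\qquad U(b)=\sum_iz_iM_i(b).$$

Let $\tilde\beta$ maximize $l_n$. Let $g:(0,\infty)\to(0,\infty)$ be a fixed, continuous, nonincreasing function, with $g(0)=g(0+)$. Write $\hat S_\lambda$ for the support of the minimizer of
$$-\frac1nl_n(b)+\lambda\sum_{j=1}^d\tau_j|b_j|,\qquad\tau_j=g(|\tilde\beta_j|).\tag{2}$$
An infinite weight forces $b_j=0$. The ALASSO has $g(t)=1/t$ and the LASSO has $g\equiv1$.

With $S$ the support of $\beta_0$, define
$$q_n(\lambda)=P(\hat S_\lambda\ne S),\qquad\pi_n=P(\hat S_\lambda\ne S\text{ for every }\lambda\ge0).$$
Every rule for choosing $\lambda$ errs with probability at least $\pi_n$. We count an error if $\tilde\beta$ does not exist or $l_n$ is not strictly concave. None of our lower bounds uses this convention.

We use the following conditions, with the model held fixed as $n\to\infty$.

**(A)** $z_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $S=\{1,\dots,s\}$ with $2\le s<d$.

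**(B)** $H_0(t)=\int_0^th_0$ is finite and tends to infinity with $t$. The censoring time is independent of $(z_i,T_i)$ and may be infinite, and $P(\delta_i=1)>0$.

**(C)** The numbers $|(\Sigma\beta_0)_j|/g(|\beta_{0j}|)$, $j\in S$, are not all equal.

For the ALASSO, (C) says that the terms $\beta_{0j}(\Sigma\beta_0)_j$, $j\in S$, which add up to $\operatorname{var}(\beta_0'z)$, do not all have the same size. This excludes only a Lebesgue null set of values of $\beta_{0S}$.

## 3 How a Few Subjects Spoil the Whole Path

Let $b_\lambda$ minimize (2) among vectors that vanish outside $S$. In particular, $b_0$ is the oracle estimator. By convexity, $\hat S_\lambda=S$ if and only if
$$b_\lambda\text{ has support }S,\qquad|U_j(b_\lambda)|\le n\lambda\tau_j\quad(j>s,\ \tau_j<\infty).\tag{3}$$
The rest of this section is an informal guide to the proofs, in the case of the ALASSO.

Consider events of probability $e^{-O(x)}$. On such an event an unimportant coefficient can have $|\tilde\beta_j|\approx(x/n)^{1/2}$. At the same time, a subject with relative risk $x$ can survive for a fixed period and have a $j$th covariate of size $x^{1/2}$. This subject contributes $x^{3/2}$ to $U_j$, so (3) requires $\lambda\gtrsim x^2/n^{3/2}$.

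One would therefore like to increase $\lambda$. Under (C), however, the penalty turns $b_\lambda$ away from the direction of $\beta_0$. A subject whose important covariates lie at distance $(n/x)^{1/2}$ in the direction of that turn has an inflated fitted risk once $\lambda$ exceeds $(x/n)^{1/2}$. From then on, the subject's contribution to $U_j$ grows in proportion to $\lambda$, and a larger penalty gains nothing.

The useful range is thus
$$x^2/n^{3/2}\lesssim\lambda\lesssim(x/n)^{1/2},$$
and it closes when $x$ reaches order $n^{2/3}$.

## 4 Theoretical Properties of the Selection Error

Below, $c$ and $C$ are positive constants that may depend on the model and on $g$. We write $u_n\asymp v_n$ if $cv_n\le u_n\le Cv_n$. All bounds hold for sufficiently large $n$.

**Theorem 1. (The whole path)** *Assume (A)–(C).*

(i) *For every $g$, $-\log\pi_n=o(n)$.*

(ii) *If $g(t)=t^{-\gamma}$ with $\gamma\ge0$, then*
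$$\pi_n\ge\exp\{-Cn^{(1+\gamma)/(2+\gamma)}\}.$$

(iii) *If $g(t)=t^{-\gamma}$ with $\gamma>0$, and $\lambda_n=n^{-1/(4+2\gamma)}$, then*
$$\pi_n\le q_n(\lambda_n)\le\exp\{-cn^{(1+\gamma)/(2+\gamma)}\}.$$
*The same holds for $\gamma=0$ under the irrepresentable condition*
$$\max_{j>s}|\Sigma_{jS}\Sigma_{SS}^{-1}\operatorname{sign}(\beta_{0S})|<1.\tag{4}$$

For the ALASSO, therefore, $-\log\pi_n\asymp n^{2/3}$. Up to the constant in the exponent, the choice $\lambda_n=n^{-1/6}$ does as well as searching the path with knowledge of $S$. The next result gives the cost of other choices.

**Theorem 2. (A given tuning sequence)** *Assume (A)–(C) with $g(t)=1/t$. If $\lambda_n$ is deterministic, $\lambda_n\to0$ and $n\lambda_n/\log n\to\infty$, then $-\log q_n(\lambda_n)\asymp r_n(\lambda_n)$, where*
$$r_n(\lambda)=\begin{cases}n\lambda,&\lambda\le n^{-1/2},\\ n^{3/4}\lambda^{1/2},&n^{-1/2}\le\lambda\le n^{-1/6},\\ n^{1/2}\lambda^{-1}\log(en^{1/6}\lambda),&\lambda\ge n^{-1/6}.\end{cases}$$
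*Moreover, $-\log q_n(\lambda_n)=O(n^{1/2})$ for every deterministic sequence $\lambda_n=O(n^{-1/2})$.*

The last assertion covers the tuning sequences in the oracle theorem of Zhang & Lu (2007). The first phase transition lies exactly at the edge of their range. Beyond the second, a heavier penalty makes false inclusion more likely.

The loss arises in the penalized step, since $\tilde\beta$ itself separates the variables with exponential accuracy.

**Theorem 3. (Removing the barrier)** *Assume (A) and (B).*

(i) *With probability at least $1-e^{-cn}$, the $s$ largest $|\tilde\beta_j|$ are those indexed by $S$, and $S$ has the largest maximized partial likelihood among models of size $s$.*

(ii) *Let $a_n\to0$ with $na_n^2/\log n\to\infty$. In (2), take $\tau_j=1/|\tilde\beta_j|$ if $|\tilde\beta_j|>a_n$, and $\tau_j=\infty$ otherwise. If $n^{1/2}\lambda_n\to0$, the minimizer equals $b_0+o_p(n^{-1/2})$, and its selection error is at most $\exp(-cna_n^2)$.*

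(iii) *A selection rule that is consistent at every parameter value has error at least $e^{-o(n)}$ at $\beta_0$.*

Since $a_n$ may decrease arbitrarily slowly, (ii) attains every rate that (iii) permits. Thresholding an initial estimate is a familiar device (van de Geer, Bühlmann & Zhou 2011). Part (iii) is the analogue of a known fact in order estimation (Finesso, Liu & Narayan 1996). We include both as benchmarks for Theorem 1.

The same construction limits nonconvex penalties.

**Theorem 4. (The oracle score)** *Assume (A) and (B). For each fixed $t>0$,*
$$-\log P\Big\{\max_{j>s}|U_j(b_0)|>nt\Big\}\asymp n^{2/3},$$
*with constants that also depend on $t$.*

If a penalty has slope at most $t$ at zero, then $b_0$ is not a stationary point on this event. For SCAD with a bounded tuning parameter, the estimator therefore differs from the oracle estimator with probability at least $\exp(-Cn^{2/3})$.

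All proofs are in the Appendix.

## 5 An Example

Zhang & Lu (2007) simulated nine normal covariates with $\Sigma_{jk}=2^{-|j-k|}$ and uniform censoring. The coefficients in positions 1, 2 and 6 were $-0.7$, and the rest were zero.

The corresponding values of $|(\Sigma\beta_0)_j|/0.7$ are $49/32$, $50/32$ and $35/32$, so (C) holds for every $g$. The left side of (4) equals $10/17$. All our results therefore apply, and Table 1 lists their consequences.

Table 1: Order of $-\log P(\text{error})$ in this design.

| Procedure | Order |
|---|---|
| LASSO, best point on the path | $n^{1/2}$ |
| ALASSO, $n^{1/2}\lambda_n\to\lambda_0\in(0,\infty)$ | $n^{1/2}$ |
| ALASSO, best point on the path | $n^{2/3}$ |
| ALASSO with squared weights, best point on the path | $n^{3/4}$ |
| ALASSO with cut-off $a_n$ | at least $na_n^2$ |
| Best subset of size three | at least $n$ |

## 6 Discussion

Measured by its selection error, the ALASSO lies strictly between the LASSO and best subset selection under our conditions. Steeper weights narrow the gap. No fixed weight function satisfying (C) closes it.

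Unbounded covariates are essential to the construction. If they were bounded, then $|U_j|/n$ would be bounded, and false inclusion at a fixed $\lambda$ would require $\tilde\beta_j$ to stay away from zero.

Our results are asymptotic in $n$ with $d$ fixed, and they do not identify the constants in the exponents. They leave open the best rate when (C) fails, as it does when only one variable is important.

## Appendix

### A.1 Preliminary results

Replacing $T_i$ and $C_i$ by $H_0(T_i)$ and $H_0(C_i)$ almost surely leaves $l_n$ unchanged, so we take $h_0\equiv1$. Fix $t_0>0$ with $P(C_1\ge t_0)>0$.

Let $P_\beta$ be the law of $(z_i,T_i,C_i)_{i\le n}$ under parameter $\beta$, and let $P=P_{\beta_0}$. Under $P_\beta$, the variables $E_i=T_ie^{\beta'z_i}$ are standard exponential. Given the covariates, the censoring times, the earlier failures and the time of the $k$th failure, the label $i_k$ has distribution $p_{\cdot k}(\beta)$.

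Throughout, $x=x_n$ is deterministic and
$$x/\log n\to\infty,\qquad x\le c_0n,\qquad\varepsilon=(x/n)^{1/2},$$
where $c_0$ is a sufficiently small constant. The constants $c,C$ may change between occurrences. They never depend on $x$, $\lambda$, or the quantities $\zeta$ and $D$ introduced below. Norms are Euclidean, and $e_j$ is the $j$th unit vector.

We use changes of measure in the manner of Bahadur (1960). Suppose $\|\beta-\beta_0\|\le1$ and put $\eta_i=(\beta-\beta_0)'z_i$. Subject $i$ contributes $\eta_i-E_i+E_ie^{-\eta_i}$ to $\log(dP_\beta/dP)$. Under $P_\beta$, this has mean and second moment at most $C\|\beta-\beta_0\|^2$. If $n\|\beta-\beta_0\|^2\to\infty$, Chebyshev's inequality gives, for any prescribed set $B$ of subjects,
$$P_\beta\Big\{\sum_{i\in B}(\eta_i-E_i+E_ie^{-\eta_i})\le Cn\|\beta-\beta_0\|^2\Big\}\to1.\tag{A1}$$

The first lemma uses the classical square-root likelihood ratio argument; compare van de Geer (1995).

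**Lemma 1.** *Uniformly over $\|\beta-\beta_0\|\le1$, the following holds with $P_\beta$-probability at least $1-e^{-x}$. We have $\max_i\|z_i\|\le n$, the function $l_n$ is strictly concave, and*
$$l_n(\beta+u)-l_n(\beta)\le Cx-cn\min(\|u\|^2,\|u\|)\qquad(u\in\mathbb R^d).\tag{A2}$$
*In particular, $\tilde\beta$ exists and $\|\tilde\beta-\beta\|\le C\varepsilon$.*

*Proof.* Consider the $2d$ balls of radius $1/(4\sqrt d)$ centred at $\pm e_j$. Outside an event of probability at most $Ce^{-cn}$:

- $\max_i\|z_i\|\le n$ and $\sum_iE_i\le2n$;
- at least $cn$ failures are observed in $[t_0/2,t_0]$;
- each ball contains the covariates of at least $cn$ subjects with $\tilde T_i\ge t_0$.

For a failure in $[t_0/2,t_0]$,
$$\sum_{i\in R_k}e^{\beta'z_i}\le\frac2{t_0}\sum_iE_i\le Cn.$$
Each ball therefore has $p_{\cdot k}(\beta)$-mass at least $c$.

Given $u\ne0$, choose $j$ with $|u_j|\ge\|u\|/\sqrt d$. The values of $u'z$ on the balls at $\pm e_j$ are separated by at least $\|u\|/\sqrt d$. This proves strict concavity. It also shows that, for any real $a$, we have $|u'z-a|\ge\|u\|/(2\sqrt d)$ throughout one of the two balls.

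Put $A_k=\sum_i\{p_{ik}(\beta+u)p_{ik}(\beta)\}^{1/2}\le1$. For the failures just considered, $\|u\|\le1$ and the appropriate normalizing constant $a$,
$$2(1-A_k)=\sum_ip_{ik}(\beta)\{1-e^{(u'z_i-a)/2}\}^2\ge c\|u\|^2.$$

By successive conditioning,
$$\exp[\{l_n(\beta+u)-l_n(\beta)\}/2]\prod_kA_k^{-1}$$
has mean one. It thus exceeds $e^{2x}$ with probability at most $e^{-2x}$. Apply this bound on an $n^{-2}$-net of the unit ball, which has at most $Cn^{2d}$ points. Since $l_n$ is $2n^2$-Lipschitz, we obtain, with the required probability,
$$l_n(\beta+u)-l_n(\beta)\le5x-cn\|u\|^2\qquad(\|u\|\le1).$$
For small $c_0$ the right side is at most $-cn/2$ on the unit sphere. Concavity along rays then gives (A2). ∎

**Lemma 2.** *With probability at least $1-e^{-x}$, $\|m(\beta_0)\|\le C(\sqrt n+x)$.*

*Proof.* We generate the labels by exponential clocks, as in Sellke (1983). Give the subjects independent standard exponential lifetimes $E_i^*$. At stage $k$, first draw the next failure time from its conditional law. Then run clock $i$ at speed $p_{ik}(\beta_0)$ until one clock expires, and declare its owner to be $i_k$.

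By lack of memory, the data have the correct law. The running times $w_k$ are independent standard exponentials, independent of the data. By construction,
$$\sum_kp_{ik}(\beta_0)w_k\le E_i^*,$$
and the left side has conditional mean $m_i(\beta_0)$ given the data.

Let $\psi(v)=v^2/\sqrt n$ for $0\le v\le\sqrt n$, and $\psi(v)=2v-\sqrt n$ otherwise. This function is convex and increasing, and $\psi(v)\le\min(v^2/\sqrt n,2v)$. Hence
$$Ee^{\psi(E_1^*)/4}\le1+\frac1{4\sqrt n}\int_0^\infty v^2e^{-v/2}\,dv=1+\frac4{\sqrt n}.$$

Put $\Psi=\sum_i\psi\{m_i(\beta_0)\}$. The conditional Jensen inequality gives $Ee^{\Psi/4}\le e^{4\sqrt n}$. Thus $\Psi\le16\sqrt n+4x$ with probability at least $1-e^{-x}$. Splitting the coordinates at $\sqrt n$ gives $\|m(\beta_0)\|\le(\sqrt n\,\Psi)^{1/2}+\Psi$. ∎

**Lemma 3.** *Let $F$ be a random map from the ball of radius $n$ in a space of fixed dimension into $\mathbb R^{n'}$, where $n'\le n$. Let $v\sim N(0,I)$ be independent of $F$. Outside an event of probability at most $e^{-x}$, if $F$ is $n^3$-Lipschitz, then*
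$$|v'F(b)|\le3\sqrt x\,\{\|F(b)\|+1\}\quad\text{for all }b.$$

*Proof.* At each point of an $n^{-4}$-net, $|v'F|>2\sqrt x\|F\|$ has probability at most $2e^{-2x}$. The net has polynomial size, and $P(\|v\|>n)\le e^{-cn^2}$. Moving to the nearest net point changes $F$ by at most $1/n$ and $v'F$ by at most $1$. ∎

We apply Lemma 3 only to residual vectors. These meet the Lipschitz requirement when the covariates are $O(n)$, because $\|\nabla p_{ik}\|\le2p_{ik}\max_r\|z_r\|$.

On the event of Lemma 1 at $\beta_0$, the weights $\tau_j$, $j\in S$, lie between $c$ and $C$. Comparing (2) at $b_\lambda$ and at $\beta_0$ gives
$$l_n(b_\lambda)-l_n(\beta_0)\ge-Cn\lambda\min(\|b_\lambda-\beta_0\|,1).$$
Together with (A2) and the optimality conditions, this yields, for all $\lambda\ge0$,
$$\|b_\lambda-\beta_0\|\le C(\varepsilon+\lambda),\qquad\|U_S(b_\lambda)\|\le Cn\lambda.\tag{A3}$$

Finally, for $j>s$, write $z_{ij}=\alpha_j'z_{iS}+\sigma_j\xi_{ij}$, where $\alpha_j=\Sigma_{SS}^{-1}\Sigma_{Sj}$ and $\sigma_j>0$. Under $P$, the vector $(\xi_{ij})_{i\le n}$ is standard normal and independent of $(z_{iS},T_i,C_i)_{i\le n}$. We have
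$$U_j(b)=\alpha_j'U_S(b)+\sigma_j\sum_i\xi_{ij}M_i(b).\tag{A4}$$

### A.2 Two bounds for the score of an unimportant variable

**Lemma 4.** *With probability at least $1-(d+2)e^{-x}$, the conclusions of Lemma 1 at $\beta_0$ hold and, for all $0\le\lambda\le1$, $D\ge e^2$ and $j>s$,*
$$|U_j(b_\lambda)-\alpha_j'U_S(b_\lambda)|\le C\sqrt x\,\Big\{D(\sqrt n+x)+\frac{n\lambda^2}{\log D}\Big\}.\tag{A5}$$

*Proof.* Work on the events of Lemmas 1 and 2. Write $\hat m_i=m_i(b_\lambda)$ and $m_i=m_i(\beta_0)$. Direct calculation, followed by (A2) and (A3), gives
$$\sum_{k,i}p_{ik}(b_\lambda)\log\frac{p_{ik}(b_\lambda)}{p_{ik}(\beta_0)}=l_n(b_\lambda)-l_n(\beta_0)-(b_\lambda-\beta_0)'U(b_\lambda)\le C(x+n\lambda^2).$$
Since $\sum_i\hat m_i=\sum_im_i$, the log-sum inequality implies
$$\sum_i\{\hat m_i\log(\hat m_i/m_i)-\hat m_i+m_i\}\le C(x+n\lambda^2).$$
Each summand is nonnegative, and it is at least $\frac12\hat m_i\log D$ when $\hat m_i>Dm_i$. Therefore
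$$\|\hat m\|\le D\|m\|+C(x+n\lambda^2)/\log D.$$
Now use Lemma 2 and $\|M(b_\lambda)\|\le\sqrt n+\|\hat m\|$. For each $j>s$, apply Lemma 3 to the sum in (A4), with $b$ ranging over vectors that vanish outside $S$. ∎

The next lemma contains the construction.

**Lemma 5.** *There is $c_1>0$ with the following property. Let $x$ and $\zeta$ be deterministic, with $\sqrt n\le x\le c_1n$ and $\log n\le\zeta\le\sqrt x$. On an event of probability at least $e^{-Cx}$, the function $l_n$ is strictly concave, $\tilde\beta$ exists, $\tilde\beta_d\ge\varepsilon$, and (A3) holds.*

*On the same event, for every $\lambda\ge0$ such that $b_\lambda$ has support $S$, we have $\lambda\le C$, and there are $\mu,\rho\ge0$ with*
$$c\lambda\le\varepsilon+\rho+\zeta\mu/n,\tag{A6}$$
$$\mu\ge c\min\big[n,\ x\exp\{c\zeta\rho-C(\varepsilon+\lambda)\log n\}\big],\tag{A7}$$
$$\sqrt x\,\mu\le C\{|U_d(b_\lambda)|+n\lambda+\sqrt{nx}\}.\tag{A8}$$
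*Condition (C) is needed only for (A6).*

*Proof.* Put $y_i=Q\Sigma_{SS}^{-1/2}z_{iS}\sim N(0,I_s)$, where the orthogonal matrix $Q$ is chosen so that $\beta_0'z_i=\kappa y_{i1}$ with $\kappa>0$. For $b$ vanishing outside $S$, write $b'z_i=\theta'y_i$ and regard the residuals as functions of $\theta$. The subscript $\perp$ denotes coordinates $2,\dots,s$. Put $\xi_i=\xi_{id}$.

*Step 1: the event.* Let $J$ consist of the first $2(s-1)$ subjects and let $B$ consist of the rest. Assign to the members of $J$ the distinct vectors $v_i\in\{\pm e_2,\dots,\pm e_s\}$. Let $\mathcal J$ be the event that, for all $i\in J$,
$$\|y_i-\kappa^{-1}(\log x)e_1-\zeta v_i\|\le1,\quad-\sqrt x-1\le\xi_i\le-\sqrt x,\quad t_0\le T_i\le t_0+1,\quad C_i\ge t_0.$$

Define $\beta$ by $\beta'z_i=\beta_0'z_i+h\varepsilon\xi_i$, so that $\beta_d=h\varepsilon/\sigma_d$. The constant $h>0$ is chosen below. We then take $c_1$ so small that $h\varepsilon\le1$ and $\|\beta-\beta_0\|\le1$.

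The covariate requirements in $\mathcal J$ have probability at least $e^{-Cx}$. Given them, each member of $J$ has $P_\beta$-hazard between $cxe^{-\sqrt x-1}$ and $Cx$. Hence $P_\beta(\mathcal J)\ge e^{-K_1x}$, with $K_1$ independent of $h$.

Let $\mathcal B$ be the event that:

- $\sum_{i\in B}e^{\|y_i\|^2/4}\le Cn$;
- at least $cn$ members of $B$ are observed to fail by time $t_0$;
- the inequality in (A1) holds for $B$.

This event is independent of $\mathcal J$, and $P_\beta(\mathcal B)\ge1/2$.

Apply Lemma 1 at $\beta$, with $(K_1+1)x$ in place of $x$. It gives $\|\tilde\beta-\beta\|\le K_2\varepsilon$, with $K_2$ independent of $h$. Choose $h=\sigma_d(K_2+1)$. Then
$$P_\beta(\mathcal J\cap\mathcal B\cap\{\tilde\beta_d\ge\varepsilon\})\ge e^{-K_1x}/4.$$

On this event, the members of $B$ together contribute a factor at least $e^{-Cx}$ to $dP/dP_\beta$. So does each member of $J$: its $P$-hazard lies between its $P_\beta$-hazard and $Cx$, and $T_i\le t_0+1$. The event therefore has $P$-probability at least $e^{-K_3x}$.

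Now remove the exceptional events, under $P$ and at level $(K_3+1)x$, of Lemma 1 and of two applications of Lemma 3:

- to the multipliers $(\xi_i)_{i\in B}$ and the map $\theta\mapsto(M_i(\theta))_{i\in B}$;
- for $k=2,\dots,s$, to the multipliers $(y_{ik})_{i\in B}$ and the map $\theta_1\mapsto M^B(\theta_1e_1)$.

Here the superscript $B$ indicates a quantity computed from the subsample $B$ alone. In both applications, the multipliers are independent of the map under $P$. For small $c_1$ these levels are admissible, and the remaining event has probability at least $e^{-Cx}$. It satisfies (A3). The rest of the argument is deterministic.

*Step 2: $\lambda$ and $\theta$ are bounded.* Distinct failures have risk sets of distinct sizes. The subject with the $r$th longest follow-up belongs only to risk sets of size at least $r$, so $m_i(0)\le1+\log(n/r)$ for that subject. Thus $\|M(0)\|\le C\sqrt n$.

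Since $\sum_i\|y_i\|^2\le Cn$, we get $\|U_S(0)\|\le Cn$. Consequently $b_\lambda\ne0$ forces $\lambda\le C$. By (A3), the corresponding $\theta$ satisfies $\|\theta\|\le C$.

*Step 3: the subsample $B$ is regular.* We claim that, uniformly over $\|\theta\|\le C$,
$$\|\nabla^2l_n^B(\theta)\|\le Cn,\qquad\|M^B(\theta)\|\le C\sqrt n.\tag{A9}$$
For any probability vector $p$ on $B$, Jensen's inequality and the definition of $\mathcal B$ give
$$\tfrac14\sum_ip_i\|y_i\|^2\le\sum_ip_i\log(np_i)+C.\tag{A10}$$

Take a risk set of size $r$ in $B$, and put $L_r=1+\log(n/r)$. Applying (A10) to the uniform distribution on this set bounds its average of $\|y_i\|^2$ by $CL_r$. By Jensen's inequality, its sum of $e^{\theta'y_i}$ is at least $re^{-C\sqrt{L_r}}$. Hence
$$p^B_{ik}(\theta)\le r^{-1}\exp(C\|y_i\|+C\sqrt{L_r}).\tag{A11}$$
Inserting (A11) in the logarithm in (A10) yields $\sum_ip^B_{ik}(\theta)\|y_i\|^2\le CL_r$. The negative Hessian is a sum of risk-set covariance matrices, and $\sum_{r\le n}L_r\le2n$. This proves the first bound.

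Next, let $r_i$ be the rank of subject $i$ in $B$ by decreasing follow-up, with ties broken arbitrarily. Sum (A11) over $r\ge r_i$, using $e^{C\sqrt{L_r}}\le C'(n/r)^{1/8}$. This gives
$$m_i^B(\theta)\le Ce^{C\|y_i\|}(n/r_i)^{1/8}.$$
The Cauchy–Schwarz inequality now gives $\sum_im_i^B(\theta)^2\le Cn$, which proves (A9).

*Step 4: the three inequalities.* Let $\theta$ correspond to $b_\lambda$, and set
$$\rho=\|\theta_\perp\|,\qquad\mu=\sum_{i\in J}m_i(\theta).$$
At a failure belonging to $B$, we have $p_{ik}=(1-\sum_{r\in J}p_{rk})p_{ik}^B$ for $i\in B$. There are at most $2s$ other failures. Therefore
$$\sum_{i\in B}|M_i(\theta)-M_i^B(\theta)|\le\mu+2s,\qquad\|(M_i(\theta))_{i\in B}\|\le C\sqrt n.\tag{A12}$$

To prove (A6), note that $b_\lambda$ has support $S$, so
$$\sum_iy_iM_i(\theta)=n\lambda\,Q\Sigma_{SS}^{-1/2}\{\tau_j\operatorname{sign}(b_{\lambda j})\}_{j\in S}.$$
The vector $Q\Sigma_{SS}^{-1/2}w$ is parallel to $e_1$ only if $w$ is parallel to $(\Sigma\beta_0)_S$. By (C), none of the $2^s$ vectors $\{\pm g(|\beta_{0j}|)\}_{j\in S}$ has this property. For small $c_1$, continuity of $g$ gives
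$$\Big\|\sum_iy_{i\perp}M_i(\theta)\Big\|\ge cn\lambda.$$

We bound the same sum from above in four parts.

1. The members of $J$ contribute at most $(\zeta+1)(\mu+2s)$.
2. Replacing $M_i$ by $M_i^B$ on $B$ costs at most $C\zeta(\mu+2s)$, by (A12) and $\max_{i\in B}\|y_i\|\le C\sqrt{\log n}$.
3. Replacing $\theta$ by $\theta_1e_1$ then costs at most $Cn\rho$, by (A9).
4. What remains is at most $C\sqrt{nx}=Cn\varepsilon$, by Lemma 3 and (A9).

Since $\zeta\le n\varepsilon$, this proves (A6).

For (A7), choose $i\in J$ with $\theta'v_i\ge\rho/\sqrt s$. By (A3), $|\theta_1-\kappa|\le C(\varepsilon+\lambda)$, so
$$\theta'y_i\ge\log x+\zeta\rho/\sqrt s-C(\varepsilon+\lambda)\log n-C.$$
This subject is at risk at each of the at least $cn$ failures before $t_0$. The total fitted risk of $B$ is at most $Cn$. At each of those failures, $J$ therefore has mass at least $c\min(1,e^{\theta'y_i}/n)$. Summing proves (A7).

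Finally, the definition of $\mathcal J$ gives
$$\sum_{i\in J}\xi_iM_i(\theta)\ge\sqrt x\,\mu-2s(\sqrt x+1).$$
By Lemma 3 and (A12), the sum over $B$ is at most $C\sqrt{nx}$ in absolute value. Now (A3) and (A4) give (A8). ∎

We record two consequences. If $\hat S_\lambda=S$ on the event of Lemma 5, then $|U_d(b_\lambda)|\le n\lambda g(\varepsilon)$ by (3). As $g(\varepsilon)\ge g(1)$, inequality (A8) gives
$$\mu\le C\sqrt n\,\{1+\lambda g(\varepsilon)/\varepsilon\}.\tag{A13}$$
Also, by (A6), there is a constant $K\ge1$ such that one of the following holds:

- (a) $\lambda\le K\varepsilon$;
- (b) $\lambda>K\varepsilon$ and $\mu\ge cn\lambda/\zeta$;
- (c) $\lambda>K\varepsilon$ and $\rho\ge c\lambda$.

### A.3 Proof of Theorem 1

For (i) and (ii), we suppose that $\hat S_\lambda=S$ for some $\lambda$ on the event of Lemma 5, and derive a contradiction.

(i) Take $\varepsilon$ to be a small constant and $\zeta=\log^2n$.

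- In case (a), (A7) gives $\mu\ge cxn^{-C\varepsilon}$.
- In case (b), $\mu\ge cn\varepsilon/\log^2n$.
- In case (c), the exponent in (A7) is nonnegative, so $\mu\ge cx$.

Thus $\mu\ge n^{3/4}$ if $\varepsilon$ is small enough, whereas (A13) gives $\mu=O(\sqrt n)$. Hence $\pi_n\ge e^{-C\varepsilon^2n}$ for large $n$. Since $\varepsilon$ can be arbitrarily small, (i) follows.

(ii) Take $\varepsilon=An^{-1/(4+2\gamma)}$ with $A\ge1$ fixed, and $\zeta=1/\varepsilon$. These choices are admissible in Lemma 5, and $\varepsilon\log n\to0$.

- In case (a), (A7) gives $\mu\ge cn\varepsilon^2$.
- In case (b), $\mu\ge cn\varepsilon\lambda$.
- In case (c), the exponent in (A7) is at least $c\lambda/\varepsilon$. Since $e^v\ge v$ and $\lambda\le C$, again $\mu\ge cn\varepsilon\lambda$.

In every case $\mu\ge cn\varepsilon(\varepsilon+\lambda)$. On the other hand, (A13) gives
$$\mu\le C\sqrt n\,\varepsilon^{-1-\gamma}(\varepsilon+\lambda).$$
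It follows that $A^{2+\gamma}=\sqrt n\,\varepsilon^{2+\gamma}\le C$, which is false for large $A$. Hence $\pi_n\ge e^{-Cx}$ with $x=A^2n^{(1+\gamma)/(2+\gamma)}$.

(iii) Put $\lambda=\lambda_n$, so that $\sqrt n\,\lambda^2=\lambda^{-\gamma}$. Apply Lemma 4 with $\varepsilon=a\lambda$, where $0<a\le1$, and $D=e^2$. By (A3), $b_\lambda$ has the signs of $\beta_0$. By (A5),
$$\frac{|U_j(b_\lambda)|}{n\lambda}\le\frac{|\alpha_j'U_S(b_\lambda)|}{n\lambda}+Ca\lambda^{-\gamma}\qquad(j>s).$$
If $\gamma>0$, the first term is bounded, while $\tau_j\ge(Ca\lambda)^{-\gamma}$. If $\gamma=0$, the first term is bounded away from one by (4), while $\tau_j=1$. In either case, (3) holds for a sufficiently small constant $a$. Therefore
$$q_n(\lambda_n)\le(d+2)\exp(-a^2n\lambda_n^2).$$ ∎

### A.4 Proof of Theorem 2

Write $\lambda=\lambda_n$. The three ranges may be treated separately. In the third range, put $L=n^{1/6}\lambda\ge1$ and $\ell=\log(eL)\le L$.

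*Upper bound on $q_n$.* Apply Lemma 4 with $x=ar_n(\lambda)$. By (A3), $b_\lambda$ has support $S$. For $j>s$ we have $|\tilde\beta_j|\le C\varepsilon$, so
$$\frac{|\tilde\beta_jU_j(b_\lambda)|}{n\lambda}\le C\Big\{\varepsilon+\frac{Dx}{n\lambda}+\frac{Dx^2}{n^{3/2}\lambda}+\frac{x\lambda}{\sqrt n\log D}\Big\}.$$
Take $D=e^2$ in the first two ranges and $D=e^2L$ in the third. Then $\varepsilon\to0$, and the other three terms in braces are at most $e^2a$, $e^2a^2$ and $a$. Thus (3) holds for small $a$, and $q_n(\lambda)\le(d+2)e^{-x}$.

*Lower bound in the first range.* Let $x\ge n\lambda$, with $x/\log n\to\infty$ and $x=o(n)$. Put $\beta=\beta_0+h\varepsilon e_d$, and let $b$ minimize (2). The penalty at $\tilde\beta$ is at most $d\lambda$, so
$$l_n(b)\ge l_n(\tilde\beta)-dn\lambda\ge l_n(\beta)-dx.$$
By Lemma 1, $\|b-\beta\|\le C\varepsilon$ with $P_\beta$-probability tending to one, where $C$ does not depend on $h$. For $h>C$, this implies $b_d\ne0$. Now (A1) gives $q_n(\lambda)\ge e^{-Cx}$.

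Taking $x=n\lambda$ settles the first range. Taking $x=\max(n\lambda,\sqrt n)$ proves the last assertion of the theorem.

*Lower bound in the second range.* Apply Lemma 5 with $x=An^{3/4}\lambda^{1/2}$, $A\ge1$, and $\zeta=\log n$. Suppose $\hat S_\lambda=S$ on its event. Here $\lambda\le\varepsilon$ and $\varepsilon\log n\to0$, so (A7) gives $\mu\ge cx$. But (A13) gives
$$\mu\le C\sqrt n+Cn^{3/2}\lambda/x\le Cx(A^{-1}+A^{-2}).$$
This is a contradiction for large $A$, so $q_n(\lambda)\ge e^{-Cx}$.

*Lower bound in the third range.* As a function of $\lambda\in[n^{-1/6},1]$, the ratio $\ell/\lambda$ is decreasing. Hence $(\log n)/6\le\ell/\lambda\le n^{1/6}$. We may therefore apply Lemma 5 with
$$x=A\sqrt n\,\ell/\lambda,\qquad\zeta=A_0\ell/\lambda,\qquad A\ge1,\quad A_0\ge6.$$
Suppose again that $\hat S_\lambda=S$ on its event.

- In case (a), $\varepsilon\log n\to0$ gives $\mu\ge cn\varepsilon^2\ge cn\lambda^2$.
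- In case (b), $\mu\ge cn\lambda^2/(A_0\ell)$.
- In case (c), the exponent in (A7) is at least $(cA_0-C)\ell$. Fix $A_0$ so that this is at least $3\ell$. Then $\mu\ge c\min(n,xL^3)\ge cn\lambda^2$.

Thus $\mu\ge cn\lambda^2/\ell$, with $c$ independent of $A$. However, (A13) gives
$$\mu\le C\sqrt n+\frac{Cn\lambda^2}{A\ell}.$$
Since $n\lambda^2/\ell\ge n^{2/3}$, the two bounds conflict for large $A$. Hence $q_n(\lambda)\ge e^{-Cx}$. ∎

### A.5 Proof of Theorem 3

(i) Apply Lemma 1 with $x$ a small multiple of $n$. Every $b$ with $l_n(b)\ge l_n(\beta_0)$ then satisfies $\|b-\beta_0\|<\frac12\min_{j\in S}|\beta_{0j}|$. This applies both to $\tilde\beta$ and to the best fit of size $s$.

(ii) Apply Lemma 1 with $x=cna_n^2$, where $c$ is so small that $\|\tilde\beta-\beta_0\|\le a_n$. Exactly the variables in $S$ have finite weights. The minimizer is therefore $b_{\lambda_n}$, which has support $S$ by (A3).

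With probability tending to one, $\sum_i\exp\{(\|\beta_0\|+1)\|z_i\|\}\le Cn$. At the failures used in Lemma 1, each of its balls then has $p_{\cdot k}(b)$-mass at least $c$ whenever $\|b-\beta_0\|\le1$. Hence $-\nabla^2l_n(b)\succeq cnI$ on this set. Since $U_S(b_0)=0$, (A3) gives $\|b_{\lambda_n}-b_0\|\le C\lambda_n=o(n^{-1/2})$.

(iii) Fix $h\in(0,1]$ and put $\beta=\beta_0+he_d$. Under $P_\beta$, the rule selects a set other than $S$ with probability tending to one. By (A1), its error under $P$ is at least $\frac12e^{-Ch^2n}$ for large $n$. As $h$ is arbitrary, the claim follows. ∎

### A.6 Proof of Theorem 4

Apply Lemma 4 with $\lambda=0$, $D=e^2$ and $x=an^{2/3}$. It gives $|U_j(b_0)|\le Ca^{3/2}n+o(n)$ for all $j>s$, which is less than $nt$ for small $a$.

Conversely, apply Lemma 5 with $x=An^{2/3}$ and $\zeta=\log n$. On its event, $b_0$ has support $S$ by (A3), and $\mu\ge cx$ by (A7). Then (A8) gives $|U_d(b_0)|\ge cA^{3/2}n-o(n)$, which exceeds $nt$ for large $A$. ∎
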